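# Planar Herding with an Arbitrarily Slow Herder: Almost Global Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pursuer is to gather identical, non-interacting evaders at a target in the unbounded plane. Each evader flees with speed $k/d^2$, where $d$ is its distance from the pursuer. Singh and Chakraborty proved that spiral and circular pursuit produce locally stable limit cycles around the target. For their circular law we give an explicit disc of attraction. For their spiral law we determine exactly which initial herd radii are attracted to an arbitrarily small cycle when the angular velocity is large. We then impose an arbitrary speed limit $V>0$. We construct a single open-loop path under which almost every evader in the plane converges to the target itself, at distance asymptotic to $(2k^2/(3V^3t))^{1/3}$. Both the exponent and the constant are optimal: no path of speed at most $V$ does better on a set of initial positions of positive area. For a finite herd with at least two distinct members, the exponent remains optimal and the constant is within a factor $4^{1/3}$ of the best possible.

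## I. Introduction

Herding is the control of a group through its tendency to avoid a controlled agent. It arises in robotics, livestock management and crowd guidance; see the survey [1]. The problem is hardest with one pursuer, since two control inputs must then steer arbitrarily many evaders.

Existing guarantees often rely on additional resources. Pierson and Schwager [2] use several herders. Licitra, Bell and Dixon [3] use one herder that switches between evaders, which respond differently when chased. Deng et al. [4] give a local guarantee for one selected member of a swarm. Bressan and Zhang [5] study the confinement of a continuum by one repelling agent. Bressan, Mazzola and Nguyen [6] prove exact confinement results that cover planar repulsion laws $d^{-\beta}$ with $\beta>2$. Their construction places no bound on the speed of the agent.

The closest work is that of Singh and Chakraborty [7], which extends [8]. Their pursuer starts at distance $R$ from the target and turns with angular velocity $\omega$. Its radius is adjusted with gain $k_1$ according to the evader that starts farthest out, at distance $\kappa$. Their main result [7, Theorems 15 and 16] states that, if
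$$\kappa<\frac{\ln(2k_1^2R^2)}{2k_1},\tag{1}$$
then the evaders have a common, locally asymptotically stable limit cycle. This cycle has positive radius, and its region of attraction is estimated only numerically.

We keep the model of [7] and obtain the following results.

1. Local stability for every $\omega$ holds with the factor $2$ in (1) replaced by $e^2/3$. For two or more evaders this factor is sharp (Theorem 5).
2. Circular pursuit at speed $V=\omega R$ herds every evader that starts within distance $R-2\sqrt{k/V}$ of the target (Theorem 8).
3. There is an explicit threshold $\kappa^\star$, larger than the bound in (1), with the following property. If $\kappa<\kappa^\star$ and $\omega$ is large, the spiral law herds every configuration, of any size. If $\kappa\ge\kappa^\star$, the outermost evader stays a fixed distance from the target for every $\omega$ (Theorem 9).
4. For every speed limit $V>0$, one open-loop path drives almost every evader to the target, with $t\,|x(t)|^3\to 2k^2/(3V^3)$. Any prescribed finite herd not starting at the pursuer can be included (Theorem 15, our main result).
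5. Under any path of speed at most $V$, the upper limit of $t\,|x(t)|^3$ is at least $2k^2/(3V^3)$ for almost every evader. It is at least $k^2/(6V^3)$ for all evaders but one (Theorem 17).

To our knowledge, neither almost global herding nor an optimal rate was previously known for this model.

Several ideas are borrowed. Orbiting the target comes from [7], [8]. Replacing a fast repeller by an averaged field, and bounding what it can achieve through area, appear in [5], [6]. We use classical averaging [9], and we recover the pursuer's path from that of a reference evader, as in flatness-based planning [10].

## II. Preliminaries and Problem Formulation

We identify the plane with $\mathbb C$ and put the target at the origin. The pursuer is at $p(t)$, with $p(0)=p_0$. For an evader at $x(t)$ we write $r=|x|$ and $d=|x-p|$. In a herd of $n$ evaders these quantities carry an index $j\in\{0,\dots,n-1\}$.

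### A. Evader Kinematics

Every evader obeys
$$\dot x=kF(x-p),\qquad F(w)=\frac{w}{|w|^3},\qquad x(0)\ne p_0,\tag{2}$$
with $k>0$. The real Jacobian $DF(w)$ is symmetric, with eigenvalues $-2|w|^{-3}$ and $|w|^{-3}$.

### B. Problem Formulation

The first problem is that of [7].

**Problem 1.** Given $\epsilon>0$, ensure that $\limsup_{t\to\infty}r_j(t)\le\epsilon$ for all $j$.

The law proposed there is
$$p=g(r_0)e^{i\omega t},\qquad g(r)=Re^{k_1(r-\kappa)},\qquad \kappa=r_0(0)=\max_j r_j(0)>0,\tag{3}$$
with $R,\omega>0$ and $k_1\ge0$. The case $k_1=0$ is circular pursuit.

For the second problem, call a path $p:[0,\infty)\to\mathbb C$ *admissible* if it is Lipschitz with constant $V$.

**Problem 2.** Given $V>0$, find an admissible path under which the evaders converge to the origin as fast as possible.

**Lemma 3.** For an admissible path, solutions of (2) exist for all $t\ge0$ and satisfy $d(t)\ge\min\{d(0),\sqrt{k/V}\}$. The map $\Phi_t:x(0)\mapsto x(t)$ is a $C^1$ diffeomorphism onto its image, and
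$$\det D\Phi_t=\exp\Big(-k\int_0^t d^{-3}\Big).$$

*Proof.* The bound on $d$ follows from $\dot d\ge k/d^2-V$, and it keeps solutions away from the singularity. The remaining claims follow from uniqueness of solutions and Liouville's formula, since $\operatorname{div}F(w)=-|w|^{-3}$. ∎

### C. Coordinate Frames

**1) Rotating frame.** Under (3), the system is autonomous in the variables $x_je^{-i\omega t}$. Its equilibria are circular motions in the fixed frame.

**2) Line-of-sight frame.** Write $x-p=de^{i\Theta}$ and $\bar xe^{i\Theta}=a+ih$. Then $\bar pe^{i\Theta}=a-d+ih$. For evader $0$ under (3), this gives
$$r^2=a^2+h^2,\qquad \mu(r):=g(r)^2-r^2=d(d-2a).\tag{4}$$
Since $\dot p=(k_1\dot r+i\omega)p$ and $\dot\Theta=-\operatorname{Im}(e^{-i\Theta}\dot p)/d$, we obtain
$$r\dot r=\frac{ka}{d^2},\quad \dot a=\frac{k}{d^2}-h\dot\Theta,\quad \dot h=a\dot\Theta,\quad \dot\Theta=\frac{\omega(d-a)+k_1h\dot r}{d}.\tag{5}$$
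When $k_1=0$, these relations hold for every evader.

**3) Frame scaled by the pursuer.** For $|y|<|P|$,
$$F(y-P)-F(-P)=\frac{P}{|P|^3}\,G\Big(\frac yP\Big),\qquad G(\zeta)=1-(1-\zeta)^{-1/2}(1-\bar\zeta)^{-3/2}.\tag{6}$$

**Lemma 4.** Write $G(\zeta)/\zeta=A(q,\psi)+iB(q,\psi)$ for $\zeta=qe^{i\psi}$. The real functions $A$ and $B$ are smooth for $0\le q<1$. Their means over $\psi$ are $A_0(q)\le-\frac12$ and $0$, respectively.

*Proof.* Let $\alpha_j$ and $\beta_l$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$ and $(1-\zeta)^{-3/2}$. They are all positive, and
$$\frac{G(\zeta)}{\zeta}=-\sum_{j+l\ge1}\alpha_j\beta_l\,q^{j+l-1}e^{i(j-l-1)\psi}.$$
The mean is $-\sum_{l\ge0}\alpha_{l+1}\beta_lq^{2l}$, and $\alpha_1\beta_0=\frac12$. ∎

## III. Herding with the Spiral and Circular Laws

### A. Equilibrium Points and Their Stability

The origin is not an equilibrium in the rotating frame. By (4) and (5), the equilibria of evader $0$ are therefore given by
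$$a=0,\qquad h=r,\qquad r\mu(r)=k/\omega.\tag{7}$$
An equilibrium of the herd is called *common* if all evaders coincide. As in [7], $\kappa$ is treated as a fixed parameter when discussing local stability.

**Theorem 5.** Let $k_1>0$ and $n\ge2$. An exponentially stable common equilibrium exists for every $\omega>0$ if and only if
$$\kappa<\frac{\ln(e^2k_1^2R^2/3)}{2k_1}.\tag{8}$$
In that case there is exactly one common equilibrium for each $\omega$.

*Proof.* Near a solution of (7), the pair $(r,a)$ is a coordinate system, with $h=\sqrt{r^2-a^2}$ and $d=a+\sqrt{\mu+a^2}$. By (5), the Jacobian for evader $0$ is
$$\begin{pmatrix}0&\omega\\-\omega(r\mu)'/\mu&-k(1+k_1r)/d^3\end{pmatrix},\qquad (r\mu)'=g^2(1+2k_1r)-3r^2.$$
The Jacobian for the herd is block triangular. Each remaining diagonal block is similar to this matrix with the terms containing $k_1r$ deleted. Hence a common equilibrium is exponentially stable exactly when $g(r)>\sqrt3\,r$.

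The minimum of $g(r)/r$ is $k_1Re^{1-k_1\kappa}$. Thus (8) says that $g(r)>\sqrt3\,r$ for all $r>0$. In that case $r\mu$ increases strictly from $0$ to $\infty$, and (7) has exactly one solution.

If (8) fails, convexity shows that $\{r:g(r)\le\sqrt3\,r\}$ is an interval $[r_-,r_+]$. Choose $\omega$ with $k/\omega=2r_-^3$. On $[0,r_-]$ the function $r\mu$ increases strictly to $2r_-^3$. For $r>r_+$ we have $r\mu>2r^3>2r_-^3$. So every solution of (7) lies in $[r_-,r_+]$, and none is exponentially stable. ∎

**Remark 6.** The word "common" is needed for uniqueness. Any evader $j\ge1$ can also rest at the saddle point associated with the pursuer's limiting circle. This possibility is missed in [7, Theorem 13] because of a sign in equation (22) there.

### B. Region of Attraction for Circular Pursuit

The global analysis rests on an exact identity. Define
$$\Lambda(r)=\frac\omega k\int_0^r s\,\mu(s)\,ds,\qquad E=\Lambda(r)-h.$$

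**Lemma 7.** For evader $0$ under (3), whenever $r>0$,
$$\dot E=-\frac{a^2}{d}\Big(\omega+\frac{kk_1h}{rd^2}\Big).\tag{9}$$
Suppose that a forward trajectory stays in a compact subset of the rotating frame on which $d>0$ and $\omega d^2>kk_1$. Then its limit set consists of solutions of (7).

*Proof.* By (4) and (5),
$$\dot\Lambda=\frac{\omega a(d-2a)}d,\qquad \dot h=\frac{\omega a(d-a)}d+\frac{kk_1ha^2}{rd^3}.$$
Subtracting gives (9).

An evader visits the origin only at isolated times, and $|h|\le r$. So $E$ is nonincreasing under the stated assumption. By LaSalle's invariance principle, $a\equiv0$ along every trajectory in the limit set. Along such a trajectory $r$ is a positive constant and $0=\dot a=k/\mu-\omega h$. This is (7). ∎

**Theorem 8.** Let $k_1=0$. Every evader with
$$r(0)<R,\qquad (R-r(0))^2(R+r(0))>4k/\omega\tag{10}$$
converges in the rotating frame to the equilibrium whose radius is the smaller positive root of $r(R^2-r^2)=k/\omega$. This applies, in particular, whenever $r(0)<R-2\sqrt{k/(\omega R)}$.

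*Proof.* The left side of the second inequality in (10) is at most $R^3$. Hence $k/\omega<R^3/4$, and the cubic has two roots $r_-<r_+$ in $(0,R)$. The function $\Lambda(r)-r$ decreases on $[r_+,R]$, so
$$E_+:=\Lambda(r_+)-r_+\ge\Lambda(R)-R.$$
Since $\Lambda(R)-\Lambda(r)=\omega(R^2-r^2)^2/(4k)$, condition (10) gives
$$E(0)\le\Lambda(r(0))+r(0)<\Lambda(R)-R\le E_+.$$
The function $\Lambda(r)+r$ increases on $[0,R]$ and exceeds $E_+$ at $r_+$. Thus $r(0)<r_+$.

On the circle $r=r_+$ we have $E\ge E_+$. By (9), the evader therefore stays in the compact set $\{r\le r_+,\ E\le E(0)\}$, which misses that circle. The only equilibrium in this set has radius $r_-$, and Lemma 7 completes the proof. ∎

### C. Herding of Multiple Evaders by Spiral Pursuit

Define
$$\kappa^\star=\begin{cases}R,&k_1R\le1,\\[2pt] (1+\ln(k_1R))/k_1,&k_1R>1.\end{cases}$$
Maximizing $\ln r-k_1r$ over $(0,\kappa]$ shows that
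$$\kappa<\kappa^\star\iff g(r)>r\ \text{ for all } r\in[0,\kappa].\tag{11}$$

**Theorem 9.** Consider (2) and (3), with $k_1\ge0$.

1. If $\kappa<\kappa^\star$, there is $\omega_0=\omega_0(k,k_1,R,\kappa)$ with the following property. For every $\omega\ge\omega_0$, every $n$ and every configuration with $r_j(0)\le r_0(0)=\kappa$, all evaders converge in the rotating frame to one common equilibrium. Its radius $r^\star$ is the smallest positive root of $r\mu(r)=k/\omega$, and $\omega r^\star\to ke^{2k_1\kappa}/R^2$ as $\omega\to\infty$.
2. If $\kappa\ge\kappa^\star$, there is $\bar r>0$, independent of $\omega$, such that $r_0(t)\ge\bar r$ for as long as the solution exists.

*Proof.* Claim 1 is proved in Appendix A. For claim 2, use (11) to choose $\bar r\in(0,\kappa]$ with $g(\bar r)\le\bar r$. When $r_0=\bar r$, we have $|p|\le|x_0|$ and $p\ne x_0$. Hence $\operatorname{Re}(\bar x_0(x_0-p))>0$, so $\dot r_0>0$. The evader cannot cross this circle inward. ∎

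**Remark 10.** For fixed $k_1,R,\kappa$, tuning $\omega$ therefore solves Problem 1 for every $\epsilon$ exactly when $\kappa<\kappa^\star$. In the example $k_1=1$, $R=2$ of [7], condition (1) allows $\kappa$ up to about $1.04$, while $\kappa^\star\approx1.69$. For circular pursuit with $k=1$ and $R=\omega=2$, Theorem 8 certifies the whole disc $r\le1.2$.

## IV. Herding with a Slow Pursuer

We now turn to Problem 2. Measure length in units of $\sqrt{k/V}$ and time in units of $\sqrt{k/V^3}$. Then $k=V=1$, and $t|x|^3$ is measured in units of $k^2/V^3$. We use these units in all remaining proofs except Appendix A.

A pursuer circling at radius $\rho$ and unit speed contracts the herd at rate about $1/(2\rho^3)$. It also forces the herd around a circle of radius about $1/\rho$. These two effects balance when $\rho^3\approx3t/2$. The pursuer will follow such an outward spiral, with rare straight dashes to overtake the evaders that lie outside it.

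### A. Pursuer Strategy

We first define a path for $t\ge T$, where $T$ is large. The data are $T$, an initial angle $\theta(T)$, and signs $\sigma_1,\sigma_2,\dots\in\{-1,1\}$. The constants denoted by $C$ or implied by $O(\cdot)$ do not depend on these data. Put
$$\eta(t)=\frac1{\ln t},\quad b(t)=(1-\eta)\Big(\frac{3t}2\Big)^{1/3},\quad J(t)=(1-2\eta)\Big(\frac{3t}2\Big)^{1/3},\quad \tau_m=T^{(m+1)!}.$$

We construct a continuous curve $P=\rho e^{i\theta}$ that satisfies
$$\rho^2\dot\theta=J\tag{12}$$
throughout. On $[T,\tau_1]$, let $\rho=b$. At each time $\tau=\tau_m$, the following three phases begin in turn.

1. *Dash.* Let
$$P(t)=P(\tau)\big[1+(i+\sigma_m\eta(\tau))\,s(t)\big],\qquad s(t)=b(\tau)^{-2}\int_\tau^tJ,\tag{13}$$
until $s=20$. This satisfies (12), because $\operatorname{Im}(\bar P\dot P)=b(\tau)^2\dot s=J$.
2. *Hold.* Keep $\rho$ constant until $b(t)$ reaches it.
3. *Spiral.* Let $\rho=b$ until time $\tau_{m+1}$.

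Finally, define
$$\dot z=-P/\rho^3,\qquad z(T)=0,\qquad p=z+P.\tag{14}$$
Then $\dot z=F(z-p)$. So $z$ is the trajectory of a reference evader, which need not be physically present.

**Lemma 11.** For all sufficiently large $T$, the construction is well defined and has the following properties.

1. We have $t^{1/3}/C\le\rho(t)\le Ct^{1/3}$ and $\int_t^{2t}|\dot\rho|/\rho\le C$. Also, $\rho(t)\ge0.9\rho(t_0)$ for $t\ge t_0\ge T$.
2. We have $\rho=b$ outside the intervals $[\tau_m,10^4\tau_m]$, and $\rho\le b(\tau_m)$ on $[T,\tau_m]$. The $m$th dash lasts for time $O(\tau_m^{1/3})$ and ends with $\rho\ge20b(\tau_m)$.
3. The speed satisfies $|\dot p|\le1$ almost everywhere.
4. We have $|z|\le1$, and there is $z_\infty$ with $|z_\infty|\le1$ such that
$$z(t)=z_\infty+\frac{ie^{i\theta(t)}}{J(t)}+O(1/t).$$

*Proof.* See Appendix B. ∎

### B. Convergence to the Reference Evader

An evader is said to be *caught at time* $t_0\ge T$ if $|x(t_0)-z(t_0)|<\rho(t_0)/3$.

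**Lemma 12.** Let $T$ be sufficiently large and fix $t_0\ge T$. Then $t^{1/3}|x(t)-z(t)|\to0$, uniformly over the evaders caught at time $t_0$.

*Proof.* See Appendix C. ∎

### C. Overtaking the Remaining Evaders

A dash may push an evader along in front of the pursuer. The next lemma shows that at least one of the two available directions avoids this.

**Lemma 13.** Let $T$ be sufficiently large, $x(T)\ne p(T)$ and $|x(T)|\le b(\tau_m)$. For any $\sigma_1,\dots,\sigma_{m-1}$, at least one value of $\sigma_m$ makes the evader caught at the end of the $m$th dash.

*Proof.* Write $\tau=\tau_m$ and $M=b(\tau)+1$. On $[T,\tau]$ we have $|p|\le M$, so $\dot r\le(r-M)^{-2}$ whenever $r>M$. It follows that
$$r(\tau)\le M+(3\tau)^{1/3}\le3b(\tau).$$

Choose $\sigma_m$ so that
$$\xi(t)=\sigma_m\operatorname{Re}\big(e^{-i\theta(\tau)}(p(t)-x(t))\big)$$
is nonnegative at $t=\tau$. During the dash, (13) and (14) give
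$$\dot\xi=\frac{\xi}{d^3}+\frac{\eta(\tau)J(t)}{b(\tau)}+O(\tau^{-2/3})\ \ge\ \frac{\xi}{d^3}+\frac{\eta(\tau)}2.$$
Hence $d\ge\xi\ge\eta(\tau)(t-\tau)/2$. Moreover, $\dot d\ge3$ whenever $d\le\frac12$, so $d\ge\frac12$ for $t\ge T+1$. The distance the evader travels during the dash is therefore at most
$$\int_0^\infty\min\Big\{4,\frac{4}{\eta(\tau)^2u^2}\Big\}\,du=8\ln\tau.$$
At the end of the dash,
$$|x-z|\le3b(\tau)+8\ln\tau+1<\tfrac{20}3\,b(\tau)\le\rho/3.\qquad∎$$

The following lemma allows us to include a prescribed herd.

**Lemma 14.** Let $K$ be a compact set disjoint from a closed ray issuing from $p_0$. If the pursuer runs along this ray at unit speed for time $L\ge1$, then every evader starting in $K$ travels at most $C_KL^{1/3}$. The constant depends only on $K$ and the ray.

*Proof.* Take the ray in the positive real direction and write $x-p=u+iv$. Then
$$\dot u=u/d^3-1,\qquad \dot v=v/d^3.$$
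By compactness there is $c>0$ such that each point of $K$ has $u(0)\le-c$ or $|v(0)|\ge c$.

In the first case $d\ge c+t$, so the evader travels at most $1/c$.

In the second case, differentiation shows that $v^2/2+u/d$ is constant. (This is the classical stream function of a point source in a uniform flow [11].) Hence $v^2\le v(0)^2+4$, and
$$\int_0^Ld^{-3}=\ln\frac{v(L)}{v(0)}\le\frac12\ln\Big(1+\frac4{c^2}\Big).$$
Hölder's inequality now gives $\int_0^Ld^{-2}\le C_KL^{1/3}$. ∎

### D. Translation of Results to the Target Frame

**Theorem 15.** Let $k,V>0$ and $p_0\in\mathbb C$. There are an admissible path starting at $p_0$ and an open set $S\subset\mathbb C\setminus\{p_0\}$, whose complement has area zero, such that
$$\lim_{t\to\infty}t\,|x(t)|^3=\frac{2k^2}{3V^3}\qquad\text{for every }x(0)\in S.\tag{15}$$
The convergence is uniform on compact subsets of $S$.

If a compact set $K$ is disjoint from some closed ray issuing from $p_0$, the path can be chosen so that $K\subset S$.

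*Proof.* Fix such a set $K$, possibly empty, and its ray. Take $T$ large, with $b(T)>|p_0|+1$. Choose $\theta(T)$ so that $P(T)$ is the point where the ray meets the circle of radius $b(T)$.

*Step 1: Choice of signs.* Consider the path (14), with the signs drawn by independent fair coin tosses. Fix $x(T)\ne P(T)$. For all large $m$, Lemma 13 shows that, conditionally on the earlier signs, the evader is caught at the end of dash $m$ with probability at least $\frac12$. It is therefore caught at some time with probability one.

The pairs $((\sigma_m),x(T))$ for which the evader is ever caught form an open, hence measurable, set in the product topology. By Fubini's theorem, there is a sign sequence for which almost every $x(T)$ is caught. Fix such a sequence, and let $S'$ be the set of these positions.

*Step 2: Convergence.* The positions caught at a given time form an open set. So $S'$ is open, and each compact subset of $S'$ is covered by finitely many such sets. By Lemmas 11 and 12, uniformly on that subset,
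$$x(t)-z_\infty=\frac{ie^{i\theta(t)}}{J(t)}+o(t^{-1/3}).$$
Since $t/J^3\to\frac23$, we obtain $t\,|x(t)-z_\infty|^3\to\frac23$.

*Step 3: The actual path.* Starting from $p_0$, the pursuer runs along the ray to $P(T)$ and then straight to $P(T)-z_\infty$, both at unit speed. From there it follows the path (14) translated by $-z_\infty$, with its clock reset to $T$. This path is admissible by Lemma 11.

Let $S$ be the preimage of $S'-z_\infty$ under the flow of the two initial segments. By Lemma 3, $S$ is open and its complement has area zero. Equation (2) is translation invariant, and a fixed shift of the clock does not change the limit. Thus (15) follows from Step 2.

*Step 4: The set $K$.* The first segment takes time at most $2b(T)$, and the second takes time at most $1$. By Lemma 14, evaders from $K$ finish the first segment within $C_K'b(T)^{1/3}$ of the origin. For large $T$ they are then far from the pursuer, and they move by at most $1$ during the second segment. They end within $b(T)/3$ of $-z_\infty$, so they are caught at clock time $T$. The required size of $T$ does not depend on the signs, because $|z_\infty|\le1$. ∎

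## V. Optimality of the Convergence Rate

We now allow any admissible path. By Lemma 3, contraction of the herd is governed by $\int d^{-3}$. The next lemma bounds this integral when an evader stays close to the target.

**Lemma 16.** Let $k=V=1$, and suppose that an evader satisfies $\limsup_{t\to\infty}t\,r^3<\alpha<\infty$. Then there is a constant $M$ such that
$$\int_0^td^{-3}\le\alpha\ln t+M\qquad(t\ge1).$$

*Proof.* Let $\Psi=\operatorname{Re}\big(x/(x-p)\big)$. Since $\dot x/(x-p)=d^{-3}$ and $|\dot x-\dot p|\le d^{-2}+1$,
$$\dot\Psi\ge d^{-3}-rd^{-4}-rd^{-2}$$
almost everywhere. The arithmetic–geometric mean inequality gives $3rd^{-2}\le r^3+2d^{-3}$. Therefore
$$3\dot\Psi\ge\Big(1-\frac{3r}d\Big)d^{-3}-r^3.\tag{16}$$
By hypothesis $r\to0$, and by Lemma 3 the distance $d$ is bounded away from zero. Hence $r/d\to0$ and $\Psi\to0$.

Choose $\alpha'$ strictly between $\limsup t\,r^3$ and $\alpha$. For large $t$ we have $r^3\le\alpha'/t$ and $1-3r/d\ge\alpha'/\alpha$. Integrating (16) proves the claim. ∎

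**Theorem 17.** For every admissible path, the following hold.

1. For almost every initial position, $\displaystyle\limsup_{t\to\infty}t\,|x(t)|^3\ge\frac{2k^2}{3V^3}$.
2. For all initial positions except at most one, $\displaystyle\limsup_{t\to\infty}t\,|x(t)|^3\ge\frac{k^2}{6V^3}$.

*Proof.* Suppose that claim 1 fails. Apply Lemma 16, and take a countable union over rational $\alpha$ and integer $M$. This yields $\alpha<\frac23$, a constant $M$ and a Borel set $N$ of positive area such that all evaders starting in $N$ satisfy
$$t\,r^3\le M,\qquad \int_0^td^{-3}\le\alpha\ln t+M\qquad(t\ge1).$$
By Lemma 3,
$$e^{-M}t^{-\alpha}\operatorname{area}(N)\le\operatorname{area}(\Phi_t(N))\le\pi(M/t)^{2/3}.$$
This is impossible for large $t$.

For claim 2, suppose that two distinct evaders $x_1,x_2$ both have $\limsup t\,r^3<\alpha<\frac16$. Put $y=x_2-x_1$, so that $|y|=O(t^{-1/3})$. Every point of the segment joining them is at distance $(1+o(1))d_1$ from the pursuer. Since $\|DF(w)\|=2|w|^{-3}$,
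$$\frac{d}{dt}\ln|y|\ge-(2+o(1))\,d_1^{-3}.$$
Lemma 16 gives $|y|\ge t^{-2\alpha-o(1)}$. As $2\alpha<\frac13$, this is a contradiction. ∎

Theorem 17 applies to each realized path, so it also covers feedback strategies that respect the speed limit.

**Corollary 18.** Consider any $n\ge2$ distinct initial positions, all different from $p_0$. Then
$$\Big(\frac{k^2}{6V^3}\Big)^{1/3}\le\ \inf_{p\text{ admissible}}\ \limsup_{t\to\infty}\ t^{1/3}\max_jr_j(t)\ \le\Big(\frac{2k^2}{3V^3}\Big)^{1/3}.$$

*Proof.* A finite set misses some ray from $p_0$. Apply Theorems 15 and 17. ∎

**Remark 19.** The set $S$ in Theorem 15 cannot be all of $\mathbb C\setminus\{p_0\}$. By Lemma 3, the image of a circle around $p_0$ continues to wind around $p(t)$, at a distance bounded away from zero. Its diameter therefore cannot tend to zero, so convergence cannot be uniform on that circle.

## VI. Conclusion

The local guarantees of [7] extend to an explicit disc of attraction for circular pursuit and to a sharp threshold on the herd radius for fast spiral pursuit. With a different path, one pursuer of any positive speed herds almost the entire plane to the target without observing the evaders. Its asymptotic rate cannot be improved on any set of positive area.

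The results have two limitations. We have not computed the thresholds $\omega_0$ and $T$, and the dash schedule is designed for asymptotic optimality rather than short transients. We have also not determined the exact constant in Corollary 18 for a known finite herd.

## Appendix A

**Proof of claim 1 of Theorem 9.** Each pair $(x_0,x_j)$ obeys the same closed system. It suffices to treat one pair, and the resulting $\omega_0$ is then independent of $n$.

We use the first-order averaging theorem [9, Ch. 2] in the following form. Let $\dot X=f(X,\omega t)$, where $f$ is continuous and $2\pi$-periodic in its second argument. Suppose that $f$ is Lipschitz in $X$ near a compact set containing the averaged solution on $[0,t_1]$. Then the true and averaged solutions with the same initial value differ by $O(1/\omega)$ on $[0,t_1]$. The constant depends only on $f$, the compact set and $t_1$.

**Step 1: Reaching a small disc.** By (6) and Lemma 4, the averaged system is
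$$\dot x_l=\frac{k}{g(r_0)^3}\,A_0\Big(\frac{r_l}{g(r_0)}\Big)x_l,\qquad l\in\{0,j\}.$$
Given $r_0(t)$, both radii solve the same scalar equation, so their order is preserved. Since $A_0\le-\frac12$ and $g\le R$ on $[0,\kappa]$, the averaged solution satisfies
$$r_j(t)\le r_0(t)\le\kappa e^{-kt/(2R^3)}.$$
By (11), the original vector field is Lipschitz near the compact set $\{r_j\le r_0\le\kappa\}$. Hence, for every $\delta>0$, there is $t_1$ such that the true solution has $r_0(t_1),r_j(t_1)\le\delta$ for all large $\omega$. This holds uniformly in the initial configuration.

**Step 2: Convergence of evader 0.** Take $\delta$ so small that $2\delta<\kappa$ and $r\mu(r)$ is strictly increasing on $[0,2\delta]$. For large $\omega$, we have $\omega d_0^2>kk_1$ throughout the disc $r_0\le2\delta$. Since $\Lambda$ is proportional to $\omega$, we also have
$$\Lambda(2\delta)-2\delta>\Lambda(\delta)+\delta.$$
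By (9), $E$ does not increase in this disc, so $r_0<2\delta$ for all $t\ge t_1$. Lemma 7 shows that evader $0$ converges to the unique equilibrium in the disc. Its radius satisfies $r^\star\to0$ as $\omega\to\infty$, and thus $\omega r^\star=k/\mu(r^\star)\to ke^{2k_1\kappa}/R^2$.

**Step 3: Convergence of evader $j$.** Put $y=x_j-x_0$ and $\lambda=k/g(0)^3$, so that $|y(t_1)|\le2\delta$. The linear part of $G(\zeta)$ is $-(\zeta+3\bar\zeta)/2$. Hence, as long as $|y|\le8\delta$,
$$\dot y=k\int_0^1DF(x_0+sy-p)\,y\,ds=-\frac\lambda2\big(y+3e^{2i\omega t}\bar y\big)+O(\delta)|y|,$$
with a constant independent of $\omega$. The variable
$$w=y+\frac{3\lambda}{4i\omega}e^{2i\omega t}\bar y$$
therefore satisfies
$$\dot w=-\frac\lambda2w+O(\delta+\omega^{-1})|w|.$$
Choose $\delta$ small and then $\omega$ large, so that $|w|$ decays at rate at least $\lambda/4$ and $\frac12|y|\le|w|\le\frac32|y|$. Then
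$$|y(t)|\le6\delta e^{-\lambda(t-t_1)/4}.$$
The bound $|y|\le8\delta$ is thus never reached, and $y\to0$. ∎

## Appendix B

**Proof of Lemma 11.** For large $T$, the functions $b$ and $J$ are increasing and comparable to $t^{1/3}$. They also satisfy
$$\dot b,\ \dot J=O(t^{-2/3}),\qquad \ddot J=O(t^{-5/3}),\qquad J/b\le1-\eta.$$

**Step 1: The radius.** Consider the dash starting at $\tau=\tau_m$, and write $\eta_\tau=\eta(\tau)$. By (13), it lasts for time $O(\tau^{1/3})$, and
$$\rho^2=b(\tau)^2\big[(1+\sigma_m\eta_\tau s)^2+s^2\big].$$
The bracket is a convex quadratic in $s$ with minimum $1/(1+\eta_\tau^2)$. So $\rho$ has at most one turning point and stays above $0.9b(\tau)$. Its final value lies between $20b(\tau)$ and $21b(\tau)$.

Since $b(t)/t^{1/3}$ increases, $b(21^3\tau)\ge21b(\tau)$. The hold therefore ends before $10^4\tau$, which is less than $\tau_{m+1}$. Outside the dashes, $\rho$ is nondecreasing. Each interval $[t,2t]$ meets at most one dash. Claims 1 and 2 follow.

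**Step 2: The speed.** Outside the dashes, $\rho\ge b$ and $|\dot\rho|\le\dot b$. Hence
$$|\dot P|\le J/b+\dot b\le1-\eta+O(t^{-2/3}).$$
During a dash, $J(t)/J(\tau)=1+O(\tau^{-2/3})$, and so
$$|\dot P|=\sqrt{1+\eta_\tau^2}\,\frac{J(t)}{b(\tau)}\le1-\frac{\eta_\tau}2+O(\tau^{-2/3}).$$
Also, $|\dot z|=\rho^{-2}=O(t^{-2/3})$. Since $t^{-2/3}=o(\eta(t))$, claim 3 holds for large $T$.

**Step 3: The reference evader.** Put $c=z-ie^{i\theta}/J$. By (12) and (14),
$$\dot c=\frac{i\dot J}{J^2}e^{i\theta}=\gamma\,\frac{d}{dt}e^{i\theta},\qquad \gamma=\frac{\rho^2\dot J}{J^3}.$$
By claim 1, $\gamma=O(1/t)$ and $\int_t^{2t}|\dot\gamma|=O(1/t)$. Summing over dyadic intervals gives $\int_t^\infty|\dot\gamma|=O(1/t)$.

Integration by parts now shows that $c$ has a limit $z_\infty$, with $c(t)-z_\infty=O(1/t)$. Since $z(T)=0$, both $z_\infty$ and $z(t)$ are $O(T^{-1/3})$. This proves claim 4. ∎

## Appendix C

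**Proof of Lemma 12.** Put $y=x-z$. By uniqueness of solutions, we may assume that $y$ never vanishes. Write $y/P=qe^{i\psi}$. As long as $q\le\frac12$, equation (6) gives $\dot y/y=\rho^{-3}(A+iB)$. Therefore
$$\frac d{dt}\ln|y|=\frac A{\rho^3},\qquad \dot q=q\Big(\frac A{\rho^3}-\frac{\dot\rho}\rho\Big),\qquad \dot\psi=\frac B{\rho^3}-\dot\theta.$$

**Step 1: Removing the oscillation.** Define
$$U(q,\psi)=\int_0^\psi\big(A(q,u)-A_0(q)\big)\,du,\qquad \varepsilon=\frac1{\rho J},\qquad W=\ln|y|+\varepsilon U.$$
The function $U$ is periodic in $\psi$. By Lemma 4, it is bounded together with its first derivatives for $q\le\frac12$. By (12), $\varepsilon\dot\theta=\rho^{-3}$. Hence
$$\dot W=\frac{A_0(q)}{\rho^3}+\dot\varepsilon U+\varepsilon U_q\dot q+\frac{\varepsilon U_\psi B}{\rho^3}\ \le\ -\frac1{2\rho^3}+C\varepsilon\Big(\frac{|\dot\rho|}\rho+\frac{\dot J}J+\frac1{\rho^3}\Big).$$

By Lemma 11, $\varepsilon=O(t^{-2/3})$, and the last bracket has bounded integral over each interval $[t,2t]$. The integral of the error term over $[T,\infty)$ is thus $O(T^{-2/3})$. The term $\varepsilon U$ satisfies the same bound. For large $T$ we obtain
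$$|y(t)|\le1.1\,|y(t_0)|\exp\Big(-\frac12\int_{t_0}^t\rho^{-3}\Big),\tag{17}$$
as long as $q\le\frac12$.

Since $|y(t_0)|<\rho(t_0)/3$ and $\rho(t)\ge0.9\rho(t_0)$, inequality (17) gives $q\le1.1/2.7<\frac12$. By continuity, (17) holds for all $t\ge t_0$.

**Step 2: Total contraction.** We have
$$\frac1{2b^3}=\frac{(1-\eta)^{-3}}{3t}\ge\frac1{3t}+\frac1{t\ln t}.$$
Let $N(t)$ be the number of indices $m$ with $\tau_m\le t$. The functions $\rho$ and $b$ agree outside the intervals $[\tau_m,10^4\tau_m]$, and the integral of $b^{-3}$ over each such interval is at most $C$. Therefore
$$\frac12\int_{t_0}^t\rho^{-3}\ge\frac13\ln\frac t{t_0}+\ln\frac{\ln t}{\ln t_0}-CN(t).$$
Substituting this in (17) gives
$$t^{1/3}|y(t)|\le\rho(t_0)\,t_0^{1/3}\,\ln t_0\cdot\frac{e^{CN(t)}}{\ln t}.$$
Finally, $\ln t\ge(N(t)+1)!\,\ln T$ and $N(t)\to\infty$. The right side therefore tends to zero, and it is the same for every evader caught at time $t_0$. ∎
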